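\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,textwidth=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}

\title{A short proof of the stochastic monotonicity of statistical functionals under transform orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To calibrate a test at a fixed sample size, one needs to know how the law of a statistic responds to a change of population. Lando, Arab and Oliveira showed that a functional which preserves a transform order has a plug-in estimator that is stochastically monotone in that order. We give a shorter, self-contained proof of both parts of their theorem. It keeps their coupling, but replaces their auxiliary statement on quantile functions by the fact that a non-decreasing map leaves a sorted list sorted. We also determine when the coupling, which their statement presupposes, is available, and show that the theorem is false without it.
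\end{abstract}

\textbf{Keywords}: coupling, empirical distribution, order statistics, quantile function, stochastic dominance.

\section{Introduction}

Many statistics have the form $T(\F_n)$, where $T$ is a real functional of cumulative distribution functions (CDFs) and $\F_n$ is the empirical CDF of a random sample of size $n$ from $F$. If $\G_n$ arises in the same way from $G$, it is natural to ask when $T(\F_n)$ is stochastically larger than $T(\G_n)$. An answer valid for every $n$ identifies, for example, the least favorable distribution in a testing problem.

The classical tool for such comparisons is to send a sample from $G$ through the non-decreasing map $F^{-1}\circ G$, which takes order statistics to order statistics. It was used for convex and star-shaped maps by \citet{vanzwet}, \citet{barlow} and \citet{mop}. More recently, \citet{arendarczyk} proved that the Greenwood statistic is stochastically monotone in the star order. The general result is Theorem~1 of \citet{lando}, which covers every transform order and every functional preserving it. We know of no other proof in that generality.

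In Section~\ref{sec:main} we prove that theorem from the definitions alone. The original proof is already short, and the coupling used here is the same. The simplification lies in the one substantial step, which is to show that the two coupled empirical CDFs are ordered. \citet{lando} deduce this from a statement about all distributions carried by the support of $G$, using two identities for generalized inverses. We read it off the sorted sample.

The theorem is formulated in \citet{lando} under the premise that $F^{-1}\circ G$ turns a sample from $G$ into a sample from $F$. In Section~\ref{sec:remarks}, which the proof does not use, we characterize this premise and show that neither part of the theorem survives its removal.

\section{Main results}\label{sec:main}

Throughout, $X$ has CDF $F$, $Y$ has CDF $G$, and $S_H$ is the (closed) support of a CDF $H$. We put $H^{-1}(p)=\inf\{x:H(x)\geq p\}$ for $p\in(0,1]$, and $H^{-1}(0)=\inf S_H$; the latter convention plays no role. If $H$ is the empirical CDF of $n$ numbers, then $H(x)\geq k/n$ says that at least $k$ of them are at most $x$. So $H^{-1}(k/n)$ is the $k$th smallest of them, repetitions being counted.

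We write $X\geq_{st}Y$ if $P(X\leq t)\leq P(Y\leq t)$ for all $t\in\R$. For a relation $\succ$ between CDFs, $\mathcal{I}(\succ)$ is the set of \textit{isotonic} functionals, those for which $H_1\succ H_2$ implies $T(H_1)\geq T(H_2)$. Statistics are understood to be measurable functions of the sample.

\subsection{Transform orders}

The relation of interest is given in Definition~3 of \citet{lando}.

\begin{definition}\label{def}
Given a family $\mathcal{C}$ of non-decreasing functions, the \textit{extended $\mathcal{C}$-transform order} $X\geq^e_{\mathcal{C}}Y$, also written $F\geq^e_{\mathcal{C}}G$, means that $F^{-1}\circ G$ agrees on $S_G$ with some $\phi\in\mathcal{C}$.
\end{definition}

Convex, star-shaped and superadditive functions give the orders bearing those names, but $\mathcal{C}$ is arbitrary in what follows. Set $\psi=F^{-1}\circ G$, a non-decreasing function. The setting of \citet{lando} is that
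\begin{equation}\label{premise}
X=_d\psi(Y).
\end{equation}
They state this identity after their Definition~1, and invoke it again to define the objects in their Theorem~1. It holds for every $F$ when $G$ is continuous, and also for some $G$ with atoms (Proposition~\ref{prop}). We therefore allow atoms and tied observations.

\subsection{Stochastic monotonicity}

Let $y_1,\ldots,y_n$ be a sample from $G$. Discarding a null event, we take each $y_i$ in $S_G$ and each $\psi(y_i)$ finite. Denote by $G_n$ the empirical CDF of the $y_i$, by $F_n^*$ that of the $\psi(y_i)$, and by $\G_n$ and $\F_n^*$ their random versions. By \eqref{premise}, $\F_n^*$ is distributed as $\F_n$.

\begin{theorem}[\citealp{lando}]\label{main}
In the setting \eqref{premise}, let $X\geq^e_{\mathcal{C}}Y$ and $n\geq1$. Each of the following conditions implies $T(\F_n)\geq_{st}T(\G_n)$:
\begin{enumerate}
\item $T\in\mathcal{I}(\geq^e_{\mathcal{C}})$;
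\item $T(F_n^*)\geq T(G_n)$ for every sample.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y$ be an observation and write $G_n(y)=k/n$. Then $y$ is the $k$th smallest of the $y_i$. As $\psi$ is non-decreasing, $\psi(y)$ is the $k$th smallest of the $\psi(y_i)$, which is $(F_n^*)^{-1}(k/n)$. Hence
\begin{equation}\label{key}
(F_n^*)^{-1}\circ G_n=F^{-1}\circ G\quad\text{on }S_{G_n}\subset S_G.
\end{equation}
The function $\phi$ that gives $F\geq^e_{\mathcal{C}}G$ thus also gives $F_n^*\geq^e_{\mathcal{C}}G_n$, so condition~1 implies condition~2. Under condition~2, for every $t\in\R$,
\[
P(T(\F_n)\leq t)=P(T(\F_n^*)\leq t)\leq P(T(\G_n)\leq t).\qedhere
\]
\end{proof}

In words, \eqref{key} says that the quantile--quantile plot of the coupled samples is a subset of that of the populations.

For comparison, the original proof passes through the assertion that $\psi(Z)\geq^e_{\mathcal{C}}Z$ for every random variable $Z$ whose CDF $H$ satisfies $S_H\subset S_G$. This rests on two identities, used there without proof: $H^{-1}\circ H$ is the identity on $S_H$, and $\psi(Z)$ has quantile function $\psi\circ H^{-1}$. Both are true for finitely supported $H$, the case eventually needed, but the assertion does not hold for every $Z$. Indeed, let $F=G$ be normal, let $\mathcal{C}$ contain only the identity, and let $Z$ be uniform on $[0,1]\cup[2,3]$. Then $\psi(Z)=Z$, whereas $H^{-1}(H(2))=1\neq2$. The proof above needs no auxiliary distribution, and one count takes the place of both identities.

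\section{Some remarks on distributions with atoms}\label{sec:remarks}

Since \eqref{premise} appears in the text leading to the original theorem rather than among its displayed hypotheses, one might hope to dispense with it. The following example rules this out for part~1.

Let $Y=1$, let $X$ be uniform on $\{0,1\}$, and let $\mathcal{C}$ contain only the identity. Then $X\geq^e_{\mathcal{C}}Y$, because $F^{-1}(G(1))=1$. Put $T(H)=1$ if $H(0)<1$, and $T(H)=0$ otherwise. To see that $T$ is isotonic, suppose that $H_1\geq^e_{\mathcal{C}}H_2$ and $T(H_2)=1$. Then $S_{H_2}$ contains some $y>0$, so $H_1^{-1}(1)\geq H_1^{-1}(H_2(y))=y>0$, which gives $T(H_1)=1$. However, $T(\G_n)=1$ almost surely, while $T(\F_n)=0$ with probability $2^{-n}$. Dominance therefore fails for every $n$.

For part~2, there is a counterexample for every pair $F,G$ that violates \eqref{premise}, as long as $\F_n^*$ is defined.

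\begin{proposition}\label{prop}
Let $F$ and $G$ be arbitrary CDFs.
\begin{enumerate}
\item Identity \eqref{premise} fails if and only if $G(c-)<F(x)<G(c)$ for some $c,x\in\R$.
\item If \eqref{premise} fails and $\psi(Y)$ is almost surely finite, there is a functional $T$ such that $T(F_n^*)\geq T(G_n)$ for all samples of all sizes, but $T(\F_n)\not\geq_{st}T(\G_n)$ for all large $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $x$ and put $p=F(x)$. Since $G(Y)>0$ almost surely, $P(\psi(Y)\leq x)=P(G(Y)\leq p)$. This equals $p$ if $p\in\{0,1\}$. Otherwise $c=\sup\{y:G(y)\leq p\}$ is finite and $G(c-)\leq p\leq G(c)$. The set $\{y:G(y)\leq p\}$ is $(-\infty,c]$ if $G(c)=p$, and $(-\infty,c)$ if $G(c)>p$. Its probability thus differs from $p$ exactly when $G(c-)<p<G(c)$. No point other than $c$ can satisfy these strict inequalities, so part~1 follows.

For part~2, choose $a,b$ with $G(c-)<a<F(x)<b<G(c)$. Put $T(H)=0$ if $H$ takes a value in $(a,b)$, and $T(H)=1$ otherwise. As $\psi$ is non-decreasing, each set $\{i:\psi(y_i)\leq t\}$ has the form $\{i:y_i\leq s\}$. Hence every value of $F_n^*$ is a value of $G_n$, and $T(F_n^*)\geq T(G_n)$. By the law of large numbers, with probability tending to one,
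\[
\G_n(c-)<a<\F_n(x)<b<\G_n(c).
\]
Consequently $P(T(\F_n)\leq0)\to1$, whereas $P(T(\G_n)\leq0)\to0$.
\end{proof}

Thus \eqref{premise} says that $G$ jumps over no value of $F$. A similar restriction on the ranges of the CDFs is known for the dispersive order; see \citet[Theorem~1.7.3]{muller} and the discussion in \citet{eberl}.

Finally, one may prefer to make \eqref{premise} part of Definition~\ref{def}. Fewer pairs are then ordered, so more functionals are isotonic. The proof of Theorem~\ref{main} covers this reading too: by \eqref{key}, the map $(F_n^*)^{-1}\circ G_n$ sends each $y_i$ to $\psi(y_i)$, so the pair $F_n^*,G_n$ itself satisfies \eqref{premise}. With that definition, the theorem holds for all $F$ and $G$ with no standing assumption.

\begin{thebibliography}{9}

\bibitem[Arendarczyk et~al.(2022)]{arendarczyk}
Arendarczyk, M., Kozubowski, T.J., Panorska, A.K., 2022. The Greenwood statistic, stochastic dominance, clustering and heavy tails. Scandinavian Journal of Statistics 49, 331--352.

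\bibitem[Barlow and Proschan(1966)]{barlow}
Barlow, R.E., Proschan, F., 1966. Inequalities for linear combinations of order statistics from restricted families. Annals of Mathematical Statistics 37, 1574--1592.

\bibitem[Eberl and Klar(2024)]{eberl}
Eberl, A., Klar, B., 2024. Defining dispersion: a fundamental order for univariate discrete distributions. arXiv:2406.02124.

\bibitem[Lando et~al.(2023)]{lando}
Lando, T., Arab, I., Oliveira, P.E., 2023. Transform orders and stochastic monotonicity of statistical functionals. Scandinavian Journal of Statistics 50. Statement numbers refer to arXiv:2112.02383.

\bibitem[Marshall et~al.(1967)]{mop}
Marshall, A.W., Olkin, I., Proschan, F., 1967. Monotonicity of ratios of means and other applications of majorization, in: Shisha, O. (Ed.), Inequalities. Academic Press, New York, pp. 177--190.

\bibitem[M\"uller and Stoyan(2002)]{muller}
M\"uller, A., Stoyan, D., 2002. Comparison Methods for Stochastic Models and Risks. Wiley, Chichester.

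\bibitem[van Zwet(1964)]{vanzwet}
van Zwet, W.R., 1964. Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam.

\end{thebibliography}

\end{document}
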